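# A SHORT PROOF OF THE SEMI-LOCAL CONVERGENCE OF THE GAUSS-NEWTON METHOD UNDER A CENTER MAJORANT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of the Argyros-George theorem on the Gauss-Newton method. The theorem assumes a residual condition, a rank condition, two majorant conditions, and that an associated scalar function has a zero. A correction is unavoidable. The last listed hypothesis contradicts the others, so with it the theorem is vacuously true, and without it four assertions are false. We drop that hypothesis, prove all other assertions as printed, and give a counterexample and a valid replacement for each of the four.

**MSC 2010.** 65H10, 65K10, 49M15.

**Keywords.** Gauss-Newton method, semi-local convergence, majorant condition, Moore-Penrose inverse.

## 1. INTRODUCTION

Consider a continuously differentiable map $F:D\to\mathbb R^m$ on an open set $D\subseteq\mathbb R^n$. The stationary points of the problem

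$$\min_{x\in D}\|F(x)\|^2 \tag{1.1}$$

are the solutions of $F'(x)^\dagger F(x)=0$, where $\dagger$ denotes the Moore-Penrose inverse. The Gauss-Newton method seeks one by the iteration

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\dots. \tag{1.2}$$

For systems satisfying condition $(h_1)$ below, it was studied in [4, 5, 6, 7]. Argyros and George [1, Theorem 3.9] added a center majorant function to the analysis of Gonçalves and Oliveira [4], the closest earlier work. Their proof uses ten auxiliary statements and a family of invariant sets. It refers to [4] for the main steps, and [4] refers in turn to Ferreira and Svaiter [3] for the remainder bound and the rates.

Here the theorem is reduced to one lemma: the ratio of the Gauss-Newton step length to the scalar step length does not increase, provided it is at most one for the first two steps. The remainder is bounded by comparing two chords of a convex function, and all scalar rates are read from one identity. No invariant sets or directional derivatives are needed. Beyond calculus we use only basic facts about singular values.

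Induction along a majorizing sequence is the classical method of Kantorovich, as presented by Ortega [8]. The scaled remainder bound is due to [3]. The splitting of the residual and the passage to the limit follow [4]. Our contribution is the shorter route, the scalar comparison (3.6) that accommodates two different majorants, and the corrections.

Theorem 3.9 of [1] has two readings. If its hypotheses include the condition called $(h_7)$ there, it is true in full, but only because no data satisfy them (Proposition 4.1). If they do not, four of its assertions are false and cannot be proved as printed. Theorem 3.4 below does not use $(h_7)$. It corrects those four assertions, which are listed in Remark 3.5, and contains all the others unchanged.

Section 2 records two elementary inequalities, Section 3 proves the theorem, and Section 4 treats special cases and counterexamples.

## 2. BACKGROUND

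Vector norms are Euclidean, and matrix norms are the induced ones. We write $U(x,r)$ for an open ball and $\overline{U(x,r)}$ for its closure. A sequence with errors $\varepsilon_k\to0$ converges *Q-linearly* if $\limsup\varepsilon_{k+1}/\varepsilon_k<1$, and *Q-quadratically* if $\varepsilon_{k+1}=O(\varepsilon_k^2)$. It has the corresponding *R-rate* if its errors are bounded by such a sequence $\{\varepsilon_k\}$.

Both of the following lemmas are classical.

**Lemma 2.1.** *Let $A\ne0$ and $B$ be $m\times n$ matrices with $\operatorname{rank}B\le\operatorname{rank}A$. If $\|A^\dagger\|\|B-A\|\le1-c$ for some $c>0$, then $\|B^\dagger\|\le\|A^\dagger\|/c$.*

*Proof.* Let $r=\operatorname{rank}A$, and let $\sigma_r$ denote the $r$-th largest singular value, so that $\sigma_r(A)=1/\|A^\dagger\|$. Weyl's inequality $|\sigma_r(B)-\sigma_r(A)|\le\|B-A\|$ (see [2]) gives $\sigma_r(B)\ge c/\|A^\dagger\|>0$. Hence $B$ has rank $r$ and $\|B^\dagger\|=1/\sigma_r(B)$. $\square$

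**Lemma 2.2.** *If $\varphi$ is convex on $[0,R)$, $0\le\rho\le s\le s+u<R$ and $0\le\theta\le1$, then*

$$\varphi(\rho+\theta u)-\varphi(\rho)\le\theta\,[\varphi(s+u)-\varphi(s)].$$

*Proof.* This is trivial if $\theta u=0$. Otherwise, use the fact that the slope of a chord does not decrease when its endpoints move to the right. $\square$

## 3. SEMI-LOCAL CONVERGENCE ANALYSIS

Let $F$ be as in Section 1, let $x_0\in D$, and suppose $\beta:=\|F'(x_0)^\dagger F(x_0)\|>0$. Throughout this section we assume the first six hypotheses of [1].

$(h_1)$ For some $\kappa\in[0,1)$ and all $x,y\in D$,
$$\|F'(y)^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\le\kappa\|x-y\|.$$

$(h_2)$ $F'(x_0)\ne0$, and $\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)$ on $D$.

$(h_3)$ $U(x_0,R)\subseteq D$, and the differentiable functions $f_0,f:[0,R)\to\mathbb R$ satisfy
$$\|F'(x_0)^\dagger\|\|F'(x)-F'(x_0)\|\le f_0'(\|x-x_0\|)-f_0'(0),$$
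$$\|F'(x_0)^\dagger\|\|F'(y)-F'(x)\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|)$$
whenever $\|x-x_0\|+\|y-x\|<R$.

$(h_4)$ $f_0(0)=f(0)=0$, $f_0'(0)=f'(0)=-1$, $f_0\le f$ and $f_0'\le f'$.

$(h_5)$ Both $f_0'$ and $f'$ are strictly increasing and convex.

$(h_6)$ With $\beta<R$ and a fixed $\lambda\ge\max\{0,-\kappa f'(\beta)\}$, the function $h(t):=\beta+\lambda t+f(t)$ has a zero in $[0,R)$.

Put $a=-f_0'$ and $b=-f'$. These functions are decreasing and concave, with $b\le a\le1$. The two scalar sequences are

$$s_0=t_0=0,\qquad s_{k+1}=s_k+\frac{h(s_k)}{a(s_k)},\qquad t_{k+1}=t_k+\frac{h(t_k)}{b(t_k)}. \tag{3.1}$$

We write
$$d_k=\|x_{k+1}-x_k\|,\qquad \delta_k=s_{k+1}-s_k,$$
so that $d_0=\delta_0=s_1=\beta$.

**Remark 3.1.** The hypotheses remain true when $f_0$ is replaced by $f$: the first inequality of $(h_3)$ is then the second one based at $x_0$. This replacement turns $\{s_k\}$ into $\{t_k\}$ and leaves $h$ and $\{x_k\}$ unchanged. $\square$

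**Proposition 3.2.** *The function $h$ has a smallest zero $t^*\in(0,R)$, and $b>0$ on $[0,t^*)$. Both sequences (3.1) are well defined, lie in $[0,t^*)$ and increase strictly to $t^*$. Moreover, $s_k\le t_k$.*

*Proof.* The smallest zero exists and is positive because $h$ is continuous and $h(0)>0$. Since $h$ is strictly convex and $-h'=b-\lambda\le b$,

$$h(s)<h(t)+b(s)(t-s),\qquad 0\le s<t\le t^*. \tag{3.2}$$

Taking $t=t^*$ gives $0<h(s)<b(s)(t^*-s)$. Hence $a(s)\ge b(s)>0$ and $s<s+h(s)/a(s)<t^*$. So $\{s_k\}$ increases strictly within $[0,t^*)$. Its limit is $t^*$ because $0<h(s_k)\le\delta_k\to0$. Remark 3.1 gives the same for $\{t_k\}$. Finally, if $s_k\le t_k$, then (3.2) yields

$$s_{k+1}\le s_k+\frac{h(s_k)}{b(s_k)}\le t_k+\frac{h(t_k)}{b(s_k)}\le t_{k+1}.\qquad\square$$

By (1.2), condition $(h_1)$ at a point $x_k\in D$ reads

$$\big\|F'(y)^\dagger\,[F(x_k)+F'(x_k)(x_{k+1}-x_k)]\big\|\le\kappa\|y-x_k\|,\qquad y\in D. \tag{3.3}$$

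We use this once at the next iterate and once at the limit.

**Lemma 3.3.** *Suppose that $\|x_k-x_0\|\le s_k$ and $\theta:=d_k/\delta_k\le1$. If $k=0$, suppose also that $\lambda\ge\kappa a(\beta)$. Then $\|x_{k+1}-x_0\|\le s_{k+1}$ and*

$$d_{k+1}\le\theta^2(\delta_{k+1}-\kappa\delta_k)+\theta\kappa\delta_k\le\theta\,\delta_{k+1}. \tag{3.4}$$

*Proof.* Put $\rho=\|x_k-x_0\|$ and $v=x_{k+1}-x_k$. Then $\rho+\|v\|\le s_{k+1}<t^*$. This proves the first claim and allows us to use $(h_3)$ on the segment $[x_k,x_{k+1}]$. Consider the two Taylor remainders

$$E=F(x_{k+1})-F(x_k)-F'(x_k)v=\int_0^1[F'(x_k+\tau v)-F'(x_k)]v\,d\tau,$$
$$e=f(s_{k+1})-f(s_k)-f'(s_k)\delta_k=\int_0^1[f'(s_k+\tau\delta_k)-f'(s_k)]\delta_k\,d\tau\ge0.$$

By $(h_3)$ and Lemma 2.2 with $\varphi=f'$,

$$\|F'(x_0)^\dagger\|\|E\|\le\int_0^1[f'(\rho+\theta\tau\delta_k)-f'(\rho)]\,\theta\delta_k\,d\tau\le\theta^2e.$$

By $(h_2)$, $(h_3)$ and Lemma 2.1, $\|F'(x_{k+1})^\dagger\|\le\|F'(x_0)^\dagger\|/a(s_{k+1})$. Apply $F'(x_{k+1})^\dagger$ to $F(x_{k+1})=E+[F(x_k)+F'(x_k)v]$ and use (3.3) to get

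$$d_{k+1}\le\theta^2\frac{e}{a(s_{k+1})}+\theta\kappa\delta_k. \tag{3.5}$$

On the scalar side, $h(s_k)=a(s_k)\delta_k$, so

$$a(s_{k+1})\delta_{k+1}=h(s_{k+1})=e+[\lambda+a(s_k)-b(s_k)]\delta_k\ \ge\ e+\kappa a(s_{k+1})\delta_k. \tag{3.6}$$

For $k=0$, the inequality here is the assumption $\lambda\ge\kappa a(\beta)$. For $k\ge1$, we have $\lambda\ge\kappa b(\beta)\ge\kappa b(s_k)$, so the bracket is at least
$$\kappa b(s_k)+\kappa[a(s_k)-b(s_k)]=\kappa a(s_k)\ge\kappa a(s_{k+1}).$$

Thus $0\le e/a(s_{k+1})\le\delta_{k+1}-\kappa\delta_k$, and (3.4) follows from (3.5) and $\theta^2\le\theta$. $\square$

**Theorem 3.4.** *Assume $(h_1)$–$(h_6)$. Then $h$ has a smallest zero $t^*\in(0,R)$, and $\{s_k\}$ is well defined, lies in $[0,t^*)$ and increases strictly to $t^*$. Furthermore:*

(a) *The sequence $\{x_k\}$ is well defined, lies in $U(x_0,t^*)$, and converges to a point $x^*\in\overline{U(x_0,t^*)}$ with $F'(x^*)^\dagger F(x^*)=0$. For all $k\ge0$,*
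$$\|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad\|x^*-x_k\|\le t^*-t_k\le t^*-s_k.$$

(b) *The estimates*
$$d_k\le\delta_k,\qquad d_{k+1}\le\frac{\delta_{k+1}-\kappa\delta_k}{\delta_k^2}\,d_k^2+\kappa d_k \tag{3.7}$$
*hold for all $k\ge0$ if and only if $d_1\le\delta_1$. This is so whenever $\lambda\ge-\kappa f_0'(\beta)$, in particular if $\kappa=0$, or $f_0=f$, or $\lambda\ge\kappa$.*

(c) *If $\lambda=0$, then $\{x_k\}$ converges R-linearly. In this case $\{s_k\}$ fails to converge Q-linearly exactly when $f_0'(t^*)<f'(t^*)=0$.*

(d) *If $\lambda=0$ and $f_0'(t^*)<0$, then $\{x_k\}$ converges R-quadratically. In this case $\{s_k\}$ converges Q-quadratically exactly when $f_0'(t^*)=f'(t^*)$.*

*Proof.* The opening assertion is Proposition 3.2.

(b) For $k=0$, (3.7) amounts to $d_1\le\delta_1$, and Lemma 3.3 supplies this when $\lambda\ge\kappa a(\beta)$. Given $d_1\le\delta_1$, and since $\|x_1-x_0\|=s_1$, the lemma applies successively for $k=1,2,\dots$. It gives (3.7) and $\|x_k-x_0\|\le s_k$ for all $k$.

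(a) By Remark 3.1 we may apply (b) with $f$ in place of $f_0$. Hence $\|x_k-x_0\|\le t_k<t^*$ and $d_k\le t_{k+1}-t_k$. Summing shows that $\{x_k\}$ has a limit $x^*\in\overline{U(x_0,t^*)}\subseteq D$, with $\|x^*-x_k\|\le t^*-t_k\le t^*-s_k$. Put $y=x^*$ in (3.3) and let $k\to\infty$ to get $F'(x^*)^\dagger F(x^*)=0$.

(c), (d) The functions $a$ and $b$ are concave and decreasing, and $t^*<R$, so they have a common Lipschitz constant $M$ on $[0,t^*]$. Put $\varepsilon_k=t^*-s_k$. Since $\lambda=0$, we have $h'=-b$, and therefore

$$\frac{\varepsilon_{k+1}}{\varepsilon_k}=1-\frac1{a(s_k)\,\varepsilon_k}\int_{s_k}^{t^*}b(u)\,du.$$

If $a(t^*)>0$, this ratio is $1-b(t^*)/a(t^*)+O(\varepsilon_k)$. If $a(t^*)=0$, then $a(s_k)\le M\varepsilon_k$, while $b(u)\ge1-u/t^*$ by concavity, so the ratio is at most $1-1/(2Mt^*)$. This proves both claims about $\{s_k\}$. Taking $f_0=f$ shows that $\{t_k\}$ converges Q-linearly, so $\{x_k\}$ converges R-linearly by (a).

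Finally, let $a(t^*)>0$. From $0=\lambda\ge\kappa b(\beta)$ and $b(\beta)=b(s_1)>0$ we get $\kappa=0$. Thus (3.5) holds for all $k$, and $e\le M\delta_k^2/2$ turns it into $d_{k+1}\le Cd_k^2$ with $C=M/(2a(t^*))$. Choose $N$ with $Cd_N\le\frac12$. For $k\ge N$ we then have $d_{k+1}\le d_k/2$ and

$$\|x^*-x_k\|\le2d_k\le\frac2C\,2^{-2^{k-N}}.\qquad\square$$

**Remark 3.5.** The conclusions printed in [1, Theorem 3.9] go beyond Theorem 3.4 in four places. Each is false under $(h_1)$–$(h_6)$.

(i) The limit $x^*$ is placed in the open ball. See Example 4.2.

(ii) The Q-rates of $\{s_k\}$ are asserted without the conditions on $f'(t^*)$ in (c) and (d). See Example 4.2.

(iii) The bound $d_k\le\delta_k$ is asserted unconditionally. See Example 4.3.

(iv) The bound $d_{k+1}\le\delta_{k+1}d_k^2/\delta_k^2$, which is the case $\kappa=0$ of (3.7), is asserted for every $\kappa\in[0,1)$. See Example 4.3.

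The printed statement names $\{s_k\}$ but cites the recursion for $\{t_k\}$. Remark 3.1 makes Theorem 3.4 applicable to either sequence. $\square$

## 4. SPECIAL CASES AND APPLICATIONS

If $F'(x)$ is surjective on $D$, as it is for Newton's method, then $(h_1)$ holds with $\kappa=0$. Theorem 3.4 then gives all three error estimates of [1] in their printed form.

We next examine the seventh hypothesis of [1]:

$(h_7)$ For $0\le s\le t\le u<R$,
$$t+\frac{h(u)}{f_0'(u)}\le u+\frac{h(t)-h(s)-h'(s)(t-s)}{f_0'(t)}.$$

**Proposition 4.1.** *No data satisfy $(h_1)$–$(h_7)$. Hence [1, Theorem 3.9] holds vacuously if $(h_7)$ is counted among its hypotheses.*

*Proof.* Take $s=0$ and $u=t<t^*$. Since $f_0'(t)<0$, condition $(h_7)$ becomes $h(0)+h'(0)t\ge0$. Letting $t\to t^*$ gives $h(0)+h'(0)t^*\ge0=h(t^*)$, which contradicts the strict convexity of $h$. $\square$

Both examples below use the Lipschitz majorants
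$$f_0(t)=\tfrac12t^2-t,\qquad f(t)=\tfrac L2t^2-t,\qquad L\ge1,$$
which satisfy $(h_4)$ and $(h_5)$.

**Example 4.2.** Let $F(x)=\frac38-x+\frac12x^2$ on $D=(-1,1)$, with $x_0=0$ and $R=1$. Then $\beta=\frac38$, and $(h_1)$–$(h_3)$ hold with $\kappa=0$. Take $\lambda=0$.

For $L=1$ we have $h=F$ on $[0,1)$, $t^*=\frac12$ and $x_k=s_k$. Hence $|x^*-x_0|=t^*$, which refutes (i).

For $L=\frac43$ we have $h(t)=\frac23(t-\frac34)^2$ and $t^*=\frac34$, so $f_0'(t^*)=-\frac14<0=f'(t^*)$. By Theorem 3.4(c), $\{s_k\}$ does not converge Q-linearly, let alone Q-quadratically. This refutes (ii). $\square$

**Example 4.3.** Let $F(x)=(\cos x-\frac74,\ \sin x)^T$ on $D=(-1,1)$, with $R=\frac12$ and $x_0>0$ small. Since $F'(x)$ is a unit vector, $F'(x)^\dagger=F'(x)^T$. The left side of $(h_1)$ equals
$$|1-\tfrac74\cos x|\,|\sin(x-y)|\le\tfrac34|x-y|,$$
so we take $\kappa=\frac34$. Conditions $(h_2)$ and $(h_3)$ hold because $F'$ has rank one and is 1-Lipschitz.

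Here $\beta=\frac74\sin x_0$. Take $L\in\{1,4\}$ and $\lambda=-\kappa f'(\beta)=\frac34(1-L\beta)$. Then $h(\frac1{16})\le\beta-\frac1{128}$, so $(h_6)$ holds for small $x_0$.

The iteration is $x_{k+1}=x_k-\frac74\sin x_k$, and $-\frac34<x_{k+1}/x_k<0$. Thus $0\ne x_k\to0$ and $d_{k+1}/d_k\to\frac34$. As $x_0\to0$,

$$d_1=\tfrac34\beta+O(\beta^3),\qquad \delta_1=\frac{\frac34\beta-\frac L4\beta^2}{1-\beta}=\tfrac34\beta+\tfrac{3-L}{4}\beta^2+O(\beta^3).$$

For $L=4$ and small $x_0$ we get $d_1>\delta_1$, which refutes (iii).

For $L=1$ and small $x_0$ we get $q:=d_1/\delta_1<1$. The bound in (iv) would give $d_k\le q^{2^{k-1}}\delta_k\le q^{2^{k-1}}t^*$ for $k\ge1$. This contradicts $d_{k+1}/d_k\to\frac34$ and refutes (iv).

Since $f_0=f$ in the last case, it also shows that estimate (12) in Theorem 3 of the arXiv version of [4] can fail when $\kappa>0$. In the proof of Lemma 11 there, the factor we call $\theta^2$ is dropped from a negative term. $\square$
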